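# Short proofs of the conversion theorem and the minimax lower bound for continuum contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhavan, Lounici, Pontil and Tsybakov convert a static regret bound for a bandit algorithm into a contextual regret bound for losses that are Hölder in the context. We give a short proof of their conversion theorem. Each copy of the input algorithm is stopped after a fixed number of rounds, and the regret is bounded by counting copies. Stopping is unnecessary when the contexts are fixed in advance. For adaptive contexts, we show that the original algorithm can have linear regret, whereas the stopped version attains the claimed rate. We also derive their minimax lower bound from one application of Pinsker's inequality, and correct a rounding in its statement.

## 1 Introduction

In a continuum bandit problem, a learner repeatedly picks a point of a convex body $\Theta\subset\mathbb R^d$ and sees only a noisy value of the loss there. In the contextual version, the loss also depends on side information shown before each choice.

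**Contextual continuum bandits.** A function $f:\mathbb R^d\times[0,1]^p\to\mathbb R$ is hidden from the learner. Round $t$ has two stages:

- An adversary announces a context $c_t\in[0,1]^p$.
- Using $c_t$, the past and fresh randomness, the learner plays $z_t\in\Theta$ and observes $y_t=f(z_t,c_t)+\xi_t$.

Each $f(\cdot,c)$ is assumed to have a minimizer $z^*(c)$ on $\Theta$. The **contextual regret** is
$$R_T(f)=\mathbf E\sum_{t=1}^T\big(f(z_t,c_t)-f(z^*(c_t),c_t)\big).$$

**Assumption 1.** For some $L\ge0$ and $\gamma\in[0,1]$, the loss lies in the class $\mathcal F_\gamma(L)$ of functions such that
$$|f(x,c)-f(x,c')|\le L\|c-c'\|^\gamma\qquad\text{for all }x\in\Theta,\ c\ne c',$$
where $\|\cdot\|$ is the Euclidean norm.

The main theorem of Akhavan, Lounici, Pontil and Tsybakov (2024), cited below as [ALPT], bounds $R_T(f)$ in terms of the static regret of an arbitrary input algorithm. A companion lower bound shows that the resulting rate is optimal for convex losses. We reprove both. Neither is true exactly as printed, so we also prove that each needs a correction.

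- **(i) Conversion (Section 3).** For contexts fixed in advance, we obtain the theorem of [ALPT] unchanged. For adaptive contexts it is false for their algorithm (Proposition 2). With restarts, we obtain their tuned bound in full, and their untuned bound with the first term doubled.
- **(ii) Lower bound (Section 4).** We prove a more general bound by a much shorter argument. It implies the bound of [ALPT], with a constant independent of $d,p,T$, once their grid size is rounded up. With their downward rounding, the constant must depend on $p$ (Proposition 5).

The static regret bounds of particular input algorithms are neither used in our proofs nor reproved.

## 2 Related work

Running one learner in each cell of the context space goes back at least to Hazan and Megiddo (2007). Li, Chen and Hong (2019) use this device for strongly convex losses and i.i.d. contexts. The general conversion, including the comparison with the best action at the center of a cell, is that of [ALPT]. For fixed contexts our proof is a shortened form of theirs, and we claim no new idea there.

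Limiting the number of rounds given to each copy already appears in the meta-algorithm of Slivkins (2014, Section 8). Completing a run with fictitious rounds is also a known device; see Foster, Gentile, Mohri and Zimmert (2021, Appendix B.4). Here the two together replace the conditioning on visit counts and both applications of Jensen's inequality in [ALPT].

Lower bounds built from a quadratic plus bounded coordinatewise perturbations with random signs appear in Shamir (2013). The localization in the context by distance functions is adapted from [ALPT]. Averaging over signs is Assouad's method (Tsybakov, 2009, Chapter 2), and comparing expectations directly through Pinsker's inequality follows Auer, Cesa-Bianchi, Freund and Schapire (2002). Our simplification is to apply this comparison to the loss itself.

## 3 A general conversion theorem

The adversary generates the contexts and the noises from the past and from private randomness. It is *oblivious* if it draws all contexts before the first round, and *adaptive* in general. The noise model may be any fixed requirement on the conditional law of $\xi_t$ given everything generated before it. Examples are zero noise, a given law, or sub-Gaussianity.

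Let $\mathcal F'$ be a class of functions on $\mathbb R^d$, and let $\mathcal F=\{f:f(\cdot,c)\in\mathcal F'\text{ for all }c\}$. The input is a randomized procedure $\pi$ such that, for all $f\in\mathcal F$ and $n\ge1$,
$$\mathbf E\Big[\sum_{t=1}^nf(z_t,c_t)-\inf_{z\in\Theta}\sum_{t=1}^nf(z,c_t)\Big]\le F(n)F_1(n).\tag{1}$$
Here $F,F_1:[0,\infty)\to[0,\infty)$, the function $F$ is concave, and $F_1$ is non-decreasing. The principal case is
$$F(x)\le Cd^{\tau_1}x^{\tau_2},\qquad F_1(x)\le\log^{\tau_3}(x+1)\qquad\text{for }x\ge T_0,\tag{2}$$
with $\tau_1,\tau_3\ge0$, $\tau_2\in[0,1)$ and $T_0\ge1$. In this case we write
$$q=p(1-\tau_2),\qquad V=d^{\tau_1}T^{\tau_2}\log^{\tau_3}(T+1),\qquad W=Lp^{\gamma/2}T.$$

> **Algorithm 1.** *Input:* $\pi$, an integer $K\ge1$, and a lifetime $n\in\mathbb N\cup\{\infty\}$.
>
> Partition $[0,1]^p$ into $K^p$ cubes of side $1/K$. In round $t$:
> 1. If the cell containing $c_t$ has no active copy of $\pi$, open a new copy there, with independent randomness.
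> 2. Let the active copy of that cell choose $z_t$, and give $y_t$ to this copy only.
> 3. Close the copy if it has now played $n$ rounds.

With $n=\infty$, this is the algorithm of [ALPT].

**Theorem 1.** *Let $L\ge0$, $\gamma\in(0,1]$ and $f\in\mathcal F\cap\mathcal F_\gamma(L)$.*

*(a) Suppose that (1) holds against oblivious adversaries. Against any such adversary, Algorithm 1 with $n=\infty$ satisfies*
$$R_T(f)\le K^pF\Big(\frac T{K^p}\Big)F_1(T)+2LT\Big(\frac{\sqrt p}K\Big)^\gamma.\tag{3}$$

*(b) Suppose that (1) holds against adaptive adversaries. Against any such adversary, Algorithm 1 with $n=\lceil T/K^p\rceil$ satisfies (3) with the first term doubled.*

*(c) In either case, suppose also that (2) holds, that $K=\max\big(1,\lfloor(W/V)^{1/(q+\gamma)}\rfloor\big)$, and that $T\ge K^pT_0$. Then*
$$R_T(f)\le(2C+4)\max\Big(V,\ V^{\frac\gamma{q+\gamma}}W^{\frac q{q+\gamma}}\Big).\tag{4}$$

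Inequalities (3) and (4) are the two conclusions of the conversion theorem of [ALPT], with the same $K$. The proof of (b) uses (1) at a single horizon, so the input need not be an anytime algorithm.

Up to logarithms, (4) gives the rate $T^{(p+\gamma)/(p+2\gamma)}$ when $\tau_2=1/2$. It gives $T^{(p+d+1)/(p+d+2)}$ when $\tau_2=(d+1)/(d+2)$ and $\gamma=1$. These are the convex and Lipschitz rates of [ALPT].

In [ALPT], inequalities (3) and (4) are asserted for $n=\infty$ and adaptive adversaries. The proof applies (1) conditionally on the number of visits to a cell. Whenever that conditional bound is true, our proof of (a) also applies, since its concavity step holds for every value of the counts. However, the conditional bound does not follow from (1): an adversary can remain in a cell for exactly as long as the learner does badly there.

**Proposition 2.** *There is an instance satisfying (1) against all adversaries, and also (2), with the following property. For $T=k^4$, $k\ge2$, and $K$ as in Theorem 1(c), the right sides of (3) and (4) are $O(T^{3/4})$. Yet an adaptive adversary forces Algorithm 1 with $n=\infty$ to have*
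$$R_T(f)\ge(1-e^{-1})(T-\sqrt T).$$

## 4 Lower bound

Let $\Theta$ be the unit Euclidean ball. Fix $\alpha>0$, $\beta\ge3\alpha$, $M\ge\alpha+1$, $L\ge0$ and $\gamma\in[0,1]$. Let $\bar{\mathcal F}$ consist of those $f\in\mathcal F_\gamma(L)$ for which every $f(\cdot,c)$ is $\alpha$-strongly convex, has a $\beta$-Lipschitz gradient, and is bounded by $M$ in absolute value on $\Theta$.

In this section the contexts are i.i.d., the noises are i.i.d. with law $Q$, and each is independent of everything generated before it. As in [ALPT], we assume that the shifts $Q_v$ of $Q$ satisfy
$$\mathrm{KL}(Q,Q_v)\le I_0v^2\qquad\text{for }|v|<v_0,\tag{5}$$
with $0<I_0<\infty$ and $0<v_0\le\infty$. Put
$$A=\tfrac1{10}\min\big(\tfrac14,\ 4\alpha,\ \tfrac{v_0}3,\ (200I_0)^{-1/2}\big).$$

**Theorem 3.** *Consider any randomized procedure, even one that queries outside $\Theta$.*

*(a) For every context law, $\ \sup_{f\in\bar{\mathcal F}}R_T(f)\ge A\min(T,d\sqrt T)$.*

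*(b) If the context law gives mass $1/m$ to each of $m$ sets $G_1,\dots,G_m$ at mutual distances at least $r>0$, then*
$$\sup_{f\in\bar{\mathcal F}}R_T(f)\ge A\min\big(T,\ d\sqrt{mT},\ LTr^\gamma\big).$$

The proof in [ALPT] locates the minimizers, passes from regret to squared distance, constructs sign estimators, and solves two separate testing problems, one under conditioned measures. None of these steps is needed here.

Let $\mathbb P_K$ be the context law of [ALPT]. It is uniform on the union of the cubes of side $1/(2K)$ concentric with the $K^p$ cells. Set
$$\kappa=\big(\min(1,L^2)\,T\big)^{\frac1{p+2\gamma}},\qquad D=\kappa^{p+\gamma}=\min\Big(1,L^{\frac{2(p+\gamma)}{p+2\gamma}}\Big)T^{\frac{p+\gamma}{p+2\gamma}}.$$

**Corollary 4.** *If the contexts have law $\mathbb P_K$ with $K=\max(1,\lceil\kappa\rceil)$, then every procedure satisfies*
$$\sup_{f\in\bar{\mathcal F}}R_T(f)\ge\frac A8\Big(D+\min(T,d\sqrt T)\Big).\tag{6}$$
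*For $K=\max(1,\lfloor\kappa\rfloor)$, the same holds with $D$ replaced by $e^{-p/(2K)}D$.*

Thus the minimax bound of [ALPT] holds with a constant free of $d,p,T$ and $L$. In particular, the regret is linear when $\gamma=0$ and $L>0$.

In [ALPT], the bound is stated for the second choice of $K$, with a constant independent of $p$. Corollary 4 gives this whenever $K\ge p$. In general it fails.

**Proposition 5.** *Let $d=\gamma=L=1$ and $T=2^p$, so that $\lfloor\kappa\rfloor=1$ and $D\ge T/2$. With standard Gaussian noise and contexts of law $\mathbb P_1$,*
$$\inf_\pi\sup_{f\in\bar{\mathcal F}}R_T(f)=o(T)\qquad\text{as }p\to\infty.$$

## Appendix

Appendix A proves the conversion theorem and Appendix B the lower bound. Appendix C contains the two counterexamples, on which no other proof depends.

## A Proof of Theorem 1

Put $m=K^p$ and $\varepsilon=L(\sqrt p/K)^\gamma$. If $c$ lies in a cell with center $b$, then
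$$f(z^*(b),c)\le f(z^*(b),b)+\varepsilon\le f(z^*(c),b)+\varepsilon\le f(z^*(c),c)+2\varepsilon.$$
Number the copies in order of opening, and let $b_j$ be the center of the cell of copy $j$. It follows that
$$R_T(f)\le2\varepsilon T+\sum_j\mathbf ES_j,\qquad S_j=\sum_{t\text{ played by copy }j}\big(f(z_t,c_t)-f(z^*(b_j),c_t)\big).$$
For a copy that is never opened, $S_j=0$ and $b_j$ is any center.

**(a)** Fix the contexts. Each of the $m$ copies then plays a deterministic number $n_j\ge0$ of rounds, with $\sum_jn_j=T$. By (1) and concavity,
$$\sum_j\mathbf ES_j\le F_1(T)\sum_{j=1}^mF(n_j)\le mF(T/m)F_1(T).$$

**(b)** Each cell has at most one unfinished copy, which lacks at most $n-1<T/m$ rounds. Hence at most $2T/n$ copies are opened.

After round $T$, feed copy $j$ the context $b_j$, with any admissible noise, until it has played exactly $n$ rounds. This can only increase $S_j$, because $z^*(b_j)$ minimizes $f(\cdot,b_j)$. For copy $j$, the adversary, the other copies and this continuation together form one randomized adaptive adversary. So (1) gives $\mathbf ES_j\le F(n)F_1(n)$, and
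$$\sum_j\mathbf ES_j\le2T\,\frac{F(n)}n\,F_1(n)\le2mF(T/m)F_1(T).$$
The last step uses $T/m\le n\le T$ and the fact that $F(x)/x$ is non-increasing for a non-negative concave $F$.

**(c)** Let $\lambda=(W/V)^{1/(q+\gamma)}$, so that $W=V\lambda^{q+\gamma}$ and $\lambda/2\le K\le\max(1,\lambda)$. By (2) and either (a) or (b),
$$R_T(f)\le2CVK^q+2WK^{-\gamma}\le(2C+4)V\max(1,\lambda^q).$$
This is (4). ∎

## B Proof of Theorem 3 and Corollary 4

**Proof of Theorem 3.** In case (b), let $w_j(c)=\big(1-2\operatorname{dist}(c,G_j)/r\big)_+$. In case (a), let $m=1$, $G_1=[0,1]^p$ and $w_1\equiv1$. In both cases $w_j=1$ on $G_j$, and at most one $w_j$ is non-zero at any point.

Define $a$ so that the claimed lower bound equals $Tda/10$. We may assume $a>0$. The choice of $A$ gives
$$da\le\min(1,4\alpha),\qquad 2a<v_0,\qquad I_0a^2T/m\le1/200,$$
and in case (b) also $4da\le Lr^\gamma$. With $h=\sqrt{a/\alpha}$, define
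$$f_\omega(x,c)=\alpha\|x\|^2+a\sum_{i=1}^d\sum_{j=1}^m\omega_{ij}\,w_j(c)\sin(x_i/h),\qquad\omega\in\{-1,1\}^{d\times m}.$$

*The functions belong to $\bar{\mathcal F}$.* The Hessian in $x$ is diagonal with entries in $[\alpha,3\alpha]$, and $|f_\omega|\le\alpha+da\le M$ on $\Theta$. In case (a), $f_\omega$ does not depend on $c$. In case (b), at most two weights differ between $c$ and $c'$, so
$$|f_\omega(x,c)-f_\omega(x,c')|\le2da\min\Big(1,\frac{2\|c-c'\|}r\Big)\le4da\,\frac{\|c-c'\|^\gamma}{r^\gamma}\le L\|c-c'\|^\gamma.$$

*The best action has loss at most $-da/5$.* For $c\in G_j$, take $x_i=-\omega_{ij}h/2$. Then $\|x\|^2=da/(4\alpha)\le1$ and
$$f_\omega(x,c)=da\big(\tfrac14-\sin\tfrac12\big)\le-da/5.$$

*The learner has average loss at least $-da/10$.* Fix $t$, and let $u_{ij}(\omega)=\mathbf E_\omega[\sin(z_{t,i}/h)\mid c_t\in G_j]$. Dropping the quadratic term gives
$$\mathbf E_\omega f_\omega(z_t,c_t)\ge\frac am\sum_{i,j}\omega_{ij}u_{ij}(\omega).\tag{7}$$
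Let $P_\omega$ be the law of $(c_s,z_s,y_s)_{s<t}$. The context and the randomization of round $t$ are independent of this history. Therefore $u_{ij}(\omega)$ is the $P_\omega$-integral of a $[-1,1]$-valued function that does not depend on $\omega$.

Let $\omega'$ be $\omega$ with the entry $(i,j)$ flipped. Given the past, the flip changes only the law of $y_s$. It shifts that law by at most $2a$, and only when $c_s\in G_j$, an event of probability $1/m$. Pinsker's inequality $\int|dP-dP'|\le\sqrt{2\,\mathrm{KL}(P,P')}$, the chain rule and (5) give
$$|u_{ij}(\omega)-u_{ij}(\omega')|\le\sqrt{2\,\mathrm{KL}(P_\omega,P_{\omega'})}\le\sqrt{8I_0a^2T/m}\le\tfrac15.$$
Pairing $\omega$ with $\omega'$ shows that the average of $\omega_{ij}u_{ij}(\omega)$ over $\omega$ is at least $-1/10$. So the average of (7) is at least $-da/10$.

Each round thus contributes at least $da/5-da/10$ to the average regret. Hence $R_T(f_\omega)\ge Tda/10$ for some $\omega$. ∎

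**Proof of Corollary 4.** If $\kappa\le1$, then $D\le1\le\min(T,d\sqrt T)$, and Theorem 3(a) suffices.

Otherwise $K\le2\kappa$, and Theorem 3(b) applies with $m=K^p$ and $r=1/(2K)\ge1/(4\kappa)$. Since $D=\min(1,L^2)T\kappa^{-\gamma}$ and $T\ge\kappa^{p+2\gamma}$,
$$T\ge D,\qquad LTr^\gamma\ge D/4,\qquad d\sqrt{mT}\ge(K/\kappa)^{p/2}D.$$
The factor $(K/\kappa)^{p/2}$ is at least $1$ for $K=\lceil\kappa\rceil$, and at least $(1+1/K)^{-p/2}\ge e^{-p/(2K)}$ for $K=\lfloor\kappa\rfloor$. Averaging the bounds (a) and (b) finishes the proof. ∎

## C Proof of Propositions 2 and 5

**Proof of Proposition 2.** Take $\Theta=[0,1]$, $p=2$, $\gamma=1$, $L=2^{-1/2}$, and let $\mathcal F$ consist of $f(z,c)=z^2$. Let $\pi$ play
$$z_1=1,\qquad z_t=z_{t-1}\mathbf 1\big\{\zeta_t\le\sqrt{(t-1)/t}\big\},$$
where the $\zeta_t$ are independent and uniform on $[0,1]$. Then $\mathbf P(z_t=1)=t^{-1/2}$ against every adversary. So (1) and (2) hold with $F(x)=2\sqrt x$, $F_1\equiv1$ and $(\tau_1,\tau_2,\tau_3,T_0)=(0,\frac12,0,1)$. For $T=k^4$ we get $K=k$. There are $\sqrt T$ cells, and both bounds are $O(T^{3/4})$.

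The adversary visits the cells in a fixed order. Whenever it sees the action $0$, it moves to the next cell, if there is one. Draw the randomness of all copies in advance. With probability
$$1-(1-T^{-1/2})^{\sqrt T}\ge1-e^{-1},$$
some copy would begin with $T$ ones. On this event, the adversary never gets past that copy's cell, and each earlier cell produces at most one zero. The regret is then at least $T-\sqrt T$. ∎

**Proof of Proposition 5.** We explore, and then play greedily with a standard projection estimator. Fix $\delta>0$ and an integer $s\ge1$. For $f\in\bar{\mathcal F}$, the mean value theorem and smoothness give $|\partial_xf|\le M+2\beta$ on $\Theta=[-1,1]$. Hence there is a finite set $X\subset\Theta$, independent of $p$ and $f$, such that $\min_Xf(\cdot,c)\le\min_\Theta f(\cdot,c)+\delta$ for all $c$.

The law $\mathbb P_1$ is uniform on $[1/4,3/4]^p$. Let $(e_k)_{k\in\mathbb N_0^p}$ be the orthonormal basis of $L^2(\mathbb P_1)$ with $e_k(c)$ proportional to $\prod_i\cos(2\pi k_i(c_i-\frac14))$. For $x\in X$, the function $g=f(x,\cdot)$ is $1$-Lipschitz. By integration by parts and Bessel's inequality, its coefficients satisfy
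$$4\pi^2\sum_k\|k\|^2g_k^2\le\int\|\nabla g\|^2\,d\mathbb P_1\le1.$$
Thus $\sum_{\|k\|^2>s}g_k^2\le1/s$. The remaining indices have $\sum_ik_i\le s$, so there are at most $(p+1)^s$ of them.

Play each $x\in X$ for $n=\lceil\sqrt T\rceil$ rounds, which is possible for large $p$. Estimate each remaining coefficient by the average of $y_te_k(c_t)$ over these rounds. The estimates are unbiased, with variance at most $(M^2+1)/n$. The resulting estimator $\hat f(x,\cdot)$ has mean integrated squared error at most
$$\Delta^2=\frac1s+\frac{(M^2+1)(p+1)^s}n.$$

Afterwards, play a minimizer of $\hat f(\cdot,c_t)$ on $X$. The regret of such a round is at most $\delta+2\sum_{x\in X}|\hat f(x,c_t)-f(x,c_t)|$. Therefore
$$\sup_{f\in\bar{\mathcal F}}\frac{R_T(f)}T\le\frac{2M|X|n}T+\delta+2|X|\Delta.$$
Since $T=2^p$, the right side tends to $\delta+2|X|/\sqrt s$ as $p\to\infty$. Let $s\to\infty$, and then $\delta\to0$. ∎
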